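# Representing Context-Dependent Choice Functions: Worst-Case and Typical Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition First Evaluate Then Aggregate (FETA) scores an object by averaging its utilities over sub-contexts of bounded size. Pfannschmidt, Gupta, Haddenhorst and Hüllermeier showed that its second order version misses some singleton choice function once there are seven objects. We determine the order that is needed on $n$ objects. In the worst case it is exactly $n-1$, and for tasks of a fixed size $m$ it is exactly $\min\{m,n-m+1\}$. Our main result concerns the typical case: for almost every singleton choice function, the least sufficient order is
$$\frac n2-\frac12\sqrt{n\ln n}+o(\sqrt n).$$
The transition is abrupt. Slightly above this order, all choices can be reproduced without error. Slightly below it, only a vanishing fraction of them can. The proof combines harmonic polynomials with a local procedure that removes the rare errors of a linear estimator.

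## 1 Introduction

Choices are commonly explained by utilities: each alternative receives a score, and the best one is selected. If preferences depend on which alternatives are on offer, the scores have to depend on this context as well. A natural way to control this dependence is to limit the number of objects that may interact. This number is the *order* of the model.

The FETA decomposition of Pfannschmidt et al. [1] is a model of this kind. Its authors ask which choice functions it can express. They prove that the second order model cannot express every singleton choice function on $n\ge7$ objects, using six tasks of size four [1, Section 4.1]. This leaves open whether seven is the right number, what happens at higher orders, and whether the obstruction is exceptional. We answer these questions.

- **Worst case.** Order $K+1$ expresses every singleton choice function if and only if $n\le K+2$. For the second order model, the smallest counterexample thus has four objects. If all tasks have size four, as in [1], it has six.
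- **Typical case.** Almost every singleton choice function has least order $\frac n2-\frac12\sqrt{n\ln n}+o(\sqrt n)$.
- **All or nothing.** Within a window of $o(\sqrt n)$ orders, the best attainable accuracy for a typical choice function rises from $o(1)$ to exactly $1$.

After fixing the model (Section 3), we state these results and prove their elementary parts (Section 4). The main work is the exact representation of a typical choice function. It rests on an approximation result for sparse random subsets of the hypercube (Section 5) and on a suitable family of sub-utility functions (Section 6).

## 2 Related Literature

Expansions of a utility into interactions of increasing order go back to Batsell and Polking [2]. Seshadri et al. [3] study the pairwise truncation, and Zhang et al. [4] give a neural architecture with controllable order that is universal when all orders are allowed. These models sum over sub-contexts, whereas FETA averages over them. We are not aware of an earlier improvement of the seven-object bound in [1]. Kalai et al. [5] study another measure of complexity, the number of linear orders needed to rationalize a choice function. For their measure, almost every choice function attains the worst case. For ours, the two cases differ by a factor of about two.

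The closest mathematical work concerns polynomial threshold functions. Parity has full threshold degree [6], and our worst-case lower bounds adapt the classical argument for this fact. For a random Boolean function of $n$ variables, counting regions of a hyperplane arrangement gives the lower bound $\lfloor n/2\rfloor$ [7]. We use the same method for our typical lower bound. O'Donnell and Servedio [8] proved the upper bound $n/2+O(\sqrt{n\log n})$; see [9] for a proof by orthogonal projection. Anthony [10] recently reduced it to $\lceil n/2\rceil$.

These upper bounds do not apply to FETA, because averaging restricts the model to *homogeneous* polynomials (Lemma 4.1). Moreover, reaching degrees below $n/2$ requires us to exploit that each object wins only about a fraction $2/n$ of its tasks.

Fitting a sparse pattern by successive corrections is familiar from compressed sensing, notably from the golfing scheme [11, 12]. The standard guarantees there lose a factor logarithmic in the ambient dimension. In our setting this is a factor of order $n$, which would cancel the entire gain from sparsity. We avoid it by using the local geometry of the hypercube. The harmonic polynomials and raising operators of Section 6 are classical; see [13]. We derive the properties of them that we need.

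## 3 A Utility-Based Model of Choice

We write $[n]=\{1,\dots,n\}$, and $[\![E]\!]$ is $1$ if the statement $E$ holds and $0$ otherwise. The norm $\|\cdot\|$ is the euclidean norm for vectors and the operator norm for matrices.

Let $\mathcal X$ be a set of $n$ objects. A *task* is a non-empty set $Q\subseteq\mathcal X$. A *singleton choice function* $c$ selects an element $c(Q)\in Q$ from each task. Unless stated otherwise, it is defined on all tasks.

Let $0\le K\le n-1$. For $0\le k\le K$, a *sub-utility function* $U_k$ assigns a real number $U_k(x,B)$ to each object $x$ and each $k$-subset $B\subseteq\mathcal X\setminus\{x\}$. Following [1], the *FETA utility function of order $K+1$* is
$$U(x,Q)=\sum_{k=0}^K\overline U_k(x,Q),\qquad \overline U_k(x,Q)=\binom{|Q|-1}{k}^{-1}\sum_{B\subseteq Q\setminus\{x\},\ |B|=k}U_k(x,B),\tag{1}$$
where $\overline U_k(x,Q)=0$ if $k\ge|Q|$. Each order contains the lower ones.

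We say that $U$ is *correct* on $Q$ if $c(Q)$ is the unique maximizer of $U(\cdot,Q)$. It *expresses* $c$ if it is correct on every task in the domain of $c$. We denote by $K(c)$ the least $K$ for which this is possible.

The source [1] also considers the *threshold rule*, which selects $\{x\in Q:U(x,Q)\ge t\}$ for a fixed $t$. If this rule yields a singleton choice function $c$, then $U$ expresses $c$. Hence all our negative results hold for both rules.

## 4 Expressivity of First Evaluate Then Aggregate

We begin with a normal form, which shows that the tasks of size $K+1$ determine all larger ones.

**Lemma 4.1.** *Every utility function (1) satisfies*
$$\binom{|Q|-1}{K}U(x,Q)=\sum_{B\subseteq Q\setminus\{x\},\ |B|=K}U(x,B\cup\{x\}).\tag{2}$$
*Its values on tasks of size at most $K+1$ can be prescribed arbitrarily. In particular, its values on tasks of size at most $K$ can be changed without affecting larger tasks.*

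**Proof.** For $|Q|\le K$, both sides of (2) vanish. Otherwise, (2) holds for each $\overline U_k$, because a uniform $k$-subset of a uniform $K$-subset is a uniform $k$-subset. For $|B|\le K$, the value $U(x,B\cup\{x\})$ equals $U_{|B|}(x,B)$ plus terms involving only $U_0,\dots,U_{|B|-1}$. We can therefore solve for $U_0,U_1,\dots,U_K$ in turn. ∎

### 4.1 Worst-Case Choice Functions

**Theorem 4.2.** *Let $n\ge3$, and consider FETA of order $K+1$.*

1. *It expresses every singleton choice function if and only if $K\ge n-2$.*
2. *It yields every singleton choice function by the threshold rule if and only if $K=n-1$.*
3. *For $2\le m\le n$, it expresses every singleton choice function on the tasks of size $m$ if and only if $K\ge\min\{m-1,n-m\}$.*

**Proof.** *Part 1.* Suppose $K\le n-3$. Take two objects $a,b$ and a set $Y$ of $K+1$ others. For $S\subseteq Y$ put $Q_S=S\cup\{a,b\}$. Let $c(Q_S)=a$ if $|S|$ is even, and $c(Q_S)=b$ otherwise. If $U$ expresses $c$, then
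$$\sum_{S\subseteq Y}(-1)^{|S|}\binom{|S|+1}{K}\bigl(U(a,Q_S)-U(b,Q_S)\bigr)>0,$$
since no term is negative and the term $S=Y$ is positive. Now expand by (2). Each $K$-set $B$ misses some $y\in Y$, and its contributions for $S$ and $S\triangle\{y\}$ cancel. So the sum is zero, a contradiction.

For $K=n-2$, use Lemma 4.1 to prescribe
$$U(x,Q)=[\![x=c(Q)]\!]-n\,[\![Q=\mathcal X\setminus\{c(\mathcal X)\}]\!]\qquad(Q\ne\mathcal X).$$
This is correct on all $Q\neq\mathcal X$. By (2), $U(x,\mathcal X)$ is the average of $U(x,\mathcal X\setminus\{y\})$ over $y\ne x$. It is non-negative for $x=c(\mathcal X)$ and at most $1-n/(n-1)<0$ for all other $x$.

*Part 2.* For $K=n-1$, all utilities can be prescribed. If $K\le n-2$, then $U(x,\mathcal X)$ is again the average just described. An object reaching the threshold in $\mathcal X$ must therefore reach it in some $\mathcal X\setminus\{y\}$. Since $n\ge3$, some singleton choice function violates this.

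*Part 3.* If $K\ge m-1$, apply Lemma 4.1. If $n-m\le K<m-1$, use $U_{n-m}$ alone. For $j\le v/2$, the inclusion matrix between the $j$-subsets and the $(v-j)$-subsets of a $v$-set is invertible [14]. With $v=n-1$ and $j=n-m$, this allows us to prescribe all utilities on tasks of size $m$.

It remains to treat $m\ge K+2$ and $n\ge m+K+1$. Choose, disjointly, three objects $a_1,a_2,a_3$ with indices modulo $3$, pairs $\{b_{j,0},b_{j,1}\}$ for $j\in[K]$, and a set $Y$ of size $m-K-2$. For $\omega\in\{0,1\}^K$ put
$$Q_{i,\omega}=\{a_i,a_{i+1}\}\cup\{b_{j,\omega_j}:j\in[K]\}\cup Y.$$
Let $c$ select $a_i$ if $|\omega|=\sum_j\omega_j$ is even, and $a_{i+1}$ otherwise. If $U$ expresses $c$, then
$$0<\sum_{i,\omega}(-1)^{|\omega|}\bigl(U(a_i,Q_{i,\omega})-U(a_{i+1},Q_{i,\omega})\bigr)=\sum_{i,\omega}(-1)^{|\omega|}\bigl(U(a_i,Q_{i,\omega})-U(a_i,Q_{i-1,\omega})\bigr).$$
Expand the right-hand side by (1). A sub-context that misses the $j$-th pair cancels in the sum over $\omega_j$. A sub-context that meets all $K$ pairs contains no further object, so it cancels within each difference. The sum is therefore zero, a contradiction. ∎

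**Example 4.3 (Four objects).** No second order model selects $a$ from $\{a,b\}$ and $\{a,b,x,y\}$ while selecting $b$ from $\{a,b,x\}$ and $\{a,b,y\}$. On three objects, the second order model expresses every singleton choice function.

### 4.2 Typical Choice Functions

The counterexamples above are highly structured. We now draw $c$ uniformly from all singleton choice functions. Equivalently, the choices $c(Q)\in Q$ are uniform and independent. Put
$$\kappa_n=\frac n2-\frac12\sqrt{n\ln n},\qquad \sigma_n=\sqrt{\frac n{\ln n}}.$$

**Theorem 4.4 (Main theorem).** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for all sufficiently large $n$, each of the following holds with probability at least $1-2^{-n}$.*

1. *Every FETA utility function with $K\le\kappa_n-C_\alpha\sigma_n$ is correct on fewer than $\alpha2^n$ tasks.*
2. *Some FETA utility function with $K\le\kappa_n+\sigma_n\ln\ln n$ is correct on all tasks.*

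*In particular, almost every singleton choice function satisfies*
$$K(c)=\frac n2-\frac12\sqrt{n\ln n}+O\!\left(\frac{\sqrt n\,\ln\ln n}{\sqrt{\ln n}}\right).$$

We will use the following consequence of Stirling's formula:
$$\binom{N}{N/2-t}=\Theta\bigl(2^NN^{-1/2}e^{-2t^2/N}\bigr)\qquad\text{for }|t|\le N^{2/3}.\tag{3}$$

**Proof of part 1.** It suffices to consider $K=\lfloor\kappa_n-C_\alpha\sigma_n\rfloor$. By (2), the utilities on tasks of size greater than $K$ are linear in $p=n\binom{n-1}K$ parameters. By (3), $p=O(e^{-2C_\alpha}2^n)$. Choose $C_\alpha$ such that $p\le\gamma2^n$, where $\gamma=\alpha/8$.

On these tasks there are at most $n^22^n$ linear forms $U(x,Q)-U(y,Q)$. Those that are not identically zero divide $\mathbb R^p$ into at most
$$\sum_{j\le p}\binom{n^22^n}{j}\le(en^2/\gamma)^{\gamma2^n}$$
open regions. Within a region, the set of maximizers in each of these tasks is constant. Correctness survives small perturbations, so it suffices to examine one parameter vector from each region.

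Only $o(2^n)$ tasks have size at most $K$. On each larger task, a fixed parameter vector is correct with probability at most $3/n$, independently. It is thus correct on at least $\alpha2^n/2$ of them with probability at most $2^{2^n}(3/n)^{\alpha2^n/2}$. The union bound over all regions gives
$$\exp\bigl(-2^n(\tfrac\alpha4\ln n-O(1))\bigr)\le2^{-n}.\qquad∎$$

Part 2 is proved at the end of Section 6. The plan is to approximate, for each object separately, the indicator of the contexts in which it is chosen.

## 5 Approximating Sparse Random Sets

Identify the subsets of $[\nu]$ with the vertices of the hypercube, and put $\ell=\ln\nu$. Let $d(S,T)=|S\triangle T|$, and let $\mathcal B(S,r)$ be the ball of radius $r$ around $S$. Two vertices at distance two have two common neighbors, their *midpoints*.

Let $\Omega$ be a set of vertices. Let $H$ be a positive semidefinite matrix, indexed by all vertices, with $H(S,S)=[\![S\in\Omega]\!]$. Its entries then lie in $[-1,1]$, and its rows outside $\Omega$ vanish. We call $H$ *$\Lambda$-admissible on $\Omega$* if the following hold.

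- **(H1)** $\|H\|\le\Lambda\nu\ell^{-3/2}$.
- **(H2)** $|H(S,T)|\le\mu:=\Lambda\sqrt{\ell/\nu}$ if $d(S,T)=1$.
- **(H3)** $|H(S,T)-H(S,Z)H(Z,T)|\le\Lambda/\nu$ if $d(S,T)=2$ and $Z$ is either midpoint.
- **(H4)** $|H(S,T)|\le\nu^{-5/4}$ if $d(S,T)\ge3$, and $|H(S,T)|\le\nu^{-11}$ if $d(S,T)>50$.

In particular, all entries at distance at least two are $O(\ell/\nu)$. Since $H^2\preceq\|H\|H$, we also have
$$\|Hv\|^2\le\|H\|\,\langle v,Hv\rangle,\qquad \sum_TH(S,T)^2\le\|H\|.\tag{4}$$

**Proposition 5.1.** *Fix $\Lambda\ge1$, and let $H$ be $\Lambda$-admissible on $\Omega$. Let $A\subseteq\Omega$ contain each $S\in\Omega$ independently with probability at most $3/\nu$, and let $\chi$ be its indicator vector. With probability $1-O(e^{-\nu})$, there is a vector $y$ with*
$$\|Hy-\chi\|_\infty\le\tfrac14 .$$
*The implied constant depends only on $\Lambda$.*

We use the following standard facts.

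- **(F1)** A sum of independent indicators with mean at most $\lambda$ is at least $u\ge\lambda$ with probability at most $(e\lambda/u)^u$.
- **(F2)** Let $X$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $v$. Then $P(|X|\ge u)\le2\exp\bigl(-u^2/(2v+2bu/3)\bigr)$ (Bernstein's inequality).
- **(F3)** A convex $L$-Lipschitz function $\Theta$ of independent $[0,1]$-valued variables satisfies $P(\Theta\ge\mathbb E\Theta+u)\le e^{-u^2/(2L^2)}$ [15, Theorem 6.10]. If $\Theta\ge0$, this gives $\|\Theta\|_{L^q}\le\mathbb E\Theta+O(L\sqrt q)$.
- **(F4)** Let $F$ be a function of independent bits $\chi$, and let $\chi^P$ be $\chi$ with bit $P$ flipped. Put $V=\sum_P(F(\chi^P)-F(\chi))^2$. Then $\|F-\mathbb EF\|_{L^q}\le4\sqrt q\,\|\sqrt V\|_{L^q}$ for $q\ge2$. This follows from [16, Theorem 2], applied to both tails.
- **(F5)** Any $v$ vertices of the hypercube span at most $\frac12v\log_2v$ edges [15, Section 4.4]. Two distinct vertices have at most two common neighbors, and at most $2\nu$ vertices lie at distance two from both.

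**Proof of Proposition 5.1.** We may assume that $\nu$ is large. "With high probability" means with probability $1-O(e^{-\nu})$. Statements about balls refer to any fixed radius, on which the constants may depend.

Let $H_j$ be the part of $H$ with entries at distance $j$, and define $H_{\ge3}$, $H_{\le50}$ and $H_{>50}$ likewise. Put
$$\xi=\chi-\mathbb E\chi,\qquad h=(H-H_0)\xi .$$
Then $H\xi=\xi+h$. The error $h$ is small at most vertices, and we remove the exceptions in three steps.

Let $\deg(Z)$ be the number of neighbors of $Z$ in $A$. Call $Z$ *heavy* if $\deg(Z)\ge\nu^{0.9}$. Let $\varepsilon=1/20$, and fix a smooth function $\psi$ such that $\psi(t)=0$ for $|t|\le\varepsilon$, $\psi(t)=t$ for $|t|\ge2\varepsilon$, and $\psi(t)$ always lies between $0$ and $t$. Applying $\psi$ coordinatewise, define
$$\begin{aligned}
z_0(Z)&=-[\![Z\text{ is heavy}]\!]\,(H_1\chi)(Z), &\qquad \tilde h&=h+z_0+H_1z_0,\\
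z_1&=-\psi(\tilde h), & z_2&=-\psi(H_1z_1),
\end{aligned}$$
and let $z=z_0+z_1+z_2$. We will show that $y=\xi+z-\mathbb Ez$ works. The first three claims control the corrections within balls, and the fourth controls their effect at long distances.

**Claim 5.1.1.** *With high probability, every vertex has $O(\nu)$ members of $A$ at distance two, and in every ball:*

- *the degrees that are at least $\nu^{0.45}$ sum to $O(\nu)$;*
- *there are $O(\nu^{0.1})$ heavy vertices, and their degrees sum to $O(\nu/\ell)$.*

*Proof.* The expected number of members of $A$ at distance two from a vertex is at most $3\nu/2$. The first assertion follows from (F1) with $u=20\nu$ and a union bound.

Let $Y$ be a subset of a ball with $|Y|\le\lceil\nu^{0.6}\rceil$, and let $A_Y$ be the set of members of $A$ with a neighbor in $Y$. Since $\mathbb E|A_Y|\le3|Y|$, (F1) gives $|A_Y|\le10\nu/\ell$ except with probability $e^{-(4-o(1))\nu}$. There are $2^\nu e^{o(\nu)}$ such sets $Y$, so with high probability the bound holds for all of them.

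Applying (F5) to $Y\cup A_Y$ gives $\sum_{Z\in Y}\deg(Z)=O(\nu)$. Hence no ball contains $\lceil\nu^{0.6}\rceil$ vertices of degree at least $\nu^{0.45}$, and we may take $Y$ to be the set of all these vertices. Their degrees thus sum to $O(\nu)$, and only $O(\nu^{0.1})$ of them are heavy. Finally, if $Y$ is the set of heavy vertices in the ball, the bound on common neighbors gives
$$\sum_{Z\in Y}\deg(Z)\le|A_Y|+2\binom{|Y|}2=O(\nu/\ell).\qquad□$$

**Claim 5.1.2.** *With high probability, every ball $\mathcal B$ satisfies $\sum_{S\in\mathcal B}\bigl(|z_1(S)|+z_1(S)^2\bigr)=O(\nu\ell^{-3/2})$.*

*Proof.* Write $\tilde h=e_1+e_2+e_3$ with
$$e_1=H_1\xi+z_0,\qquad e_2=H_2\xi+H_1z_0,\qquad e_3=H_{\ge3}\xi .$$
If $z_1(S)\ne0$, then $\max\{\varepsilon,|z_1(S)|\}\le|\tilde h(S)|\le3\max_i|e_i(S)|$. It therefore suffices to show, for $i=1,2,3$, that
$$\sum_{S\in\mathcal B}e_i(S)^2\,[\![\,|e_i(S)|\ge\varepsilon/3\,]\!]=O(\nu\ell^{-3/2}).\tag{5}$$

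*Distance one.* We have $H_1\xi=H_1\chi+O(\mu)$ coordinatewise. So $e_1(S)=o(1)$ if $S$ is heavy or $\deg(S)<\nu^{0.45}$. For the remaining vertices, $e_1(S)^2=O(\mu^2\nu^{0.9}\deg(S))$. By Claim 5.1.1, their total contribution is $O(\nu^{0.9}\ell)$.

*Distance two.* Let $\Gamma(S)$ be the set of vertices at distance two from $S$. Let $\Gamma'(S)$ consist of those $T\in\Gamma(S)$ for which neither midpoint of $S$ and $T$ is heavy. We first show that, uniformly in $S$,
$$e_2(S)=\sum_{T\in\Gamma'(S)}H(S,T)\xi(T)+o(1).\tag{6}$$

The number $-(H_1z_0)(S)$ is the sum of $H(S,Z)H(Z,T)$ over the heavy neighbors $Z$ of $S$ and the neighbors $T\in A$ of $Z$. By Claim 5.1.1, this sum has $O(\nu/\ell)$ terms. Those with $T=S$ contribute $O(\nu^{0.1}\mu^2)$. By (H3), replacing each other term by $H(S,T)$ changes the sum by $O(1/\ell)$. Only $O(\nu^{0.2})$ vertices $T$ are counted twice, and each contributes $O(\ell/\nu)$. Thus
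$$-(H_1z_0)(S)=\sum_{T\in\Gamma(S)\setminus\Gamma'(S)}H(S,T)\chi(T)+o(1).$$
This sum has $O(\nu^{1.1})$ terms, so replacing $\chi$ by $\xi$ changes it by $O(\nu^{-0.9}\ell)$. This proves (6). Together with Claim 5.1.1, it also gives $e_2(S)=O(\ell)$.

Next, fix a set $Y\subseteq\mathcal B$ of size $p=\lceil\nu^{0.05}\rceil$ and a set $W$ of at most $\nu^{0.2}$ vertices within distance one of $\mathcal B$. For $S\in Y$, let $X_S$ be the sum of $H(S,T)\xi(T)$ over those $T\in\Gamma(S)$ for which

- neither midpoint of $S$ and $T$ lies in $W$, and
- $T\notin\Gamma(S')$ for all $S'\in Y\setminus\{S\}$.

These sums involve disjoint sets of bits, so they are independent. Each has variance $O(\ell^2/\nu)$ and terms of size $O(\ell/\nu)$. By (F2), the probability that $|X_S|\ge\varepsilon/6$ for all $S\in Y$ is at most $\exp(-c_0\nu^{1.05}/\ell^2)$ for a constant $c_0>0$. There are $2^\nu e^{o(\nu)}$ choices of $(\mathcal B,Y,W)$. With high probability, this event therefore occurs for none of them.

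Now let $W$ be the set of heavy vertices within distance one of $\mathcal B$. Then $X_S$ differs from the sum in (6) only by the terms in $\Gamma'(S)\cap\Gamma(S')$ for $S'\in Y\setminus\{S\}$. Such an intersection is empty unless $d(S,S')\in\{2,4\}$. At distance four it has at most six elements. At distance two, each of its at most $2\nu$ elements $T$ is adjacent to one of the two midpoints of $S$ and $S'$. That vertex is also a midpoint of $S$ and $T$, so it is not heavy. Hence at most $2\nu^{0.9}$ of these elements belong to $A$.

The difference is thus $O(p\nu^{0.9}\ell/\nu)=o(1)$, and $e_2(S)=X_S+o(1)$. It follows that fewer than $p$ vertices of $\mathcal B$ have $|e_2(S)|\ge\varepsilon/3$. The sum in (5) is therefore $O(\nu^{0.05}\ell^2)$.

*Distance at least three.* Put $s=\lceil\nu\ell^{-5/4}\rceil$, and let $v$ be a unit vector with at most $s$ non-zero entries. Expanding the squares and using (F5) and $\|v\|_1^2\le s$, we obtain
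$$\|H_1v\|^2\le\mu^2(\nu+2s)=O(\ell),\qquad \|H_2v\|^2\le O(\ell^2/\nu^2)\,(\nu^2+2\nu s)=O(\ell^2).$$
In the same way, the restriction of $H_1v$ to the support of $v$ has squared norm at most $\mu^2(s+2s)$. Consequently,
$$\langle v,Hv\rangle\le1+\mu\sqrt{3s}+O(s\ell/\nu)=O(1).$$
By (4), (H1) and the triangle inequality, $\|H_{\ge3}v\|^2=O(\nu\ell^{-3/2})$. By (H4), $\|H_{\ge3}v\|_\infty\le\nu^{-3/4}$.

So $\langle v,e_3\rangle=\langle H_{\ge3}v,\xi\rangle$ has variance $O(\ell^{-3/2})$ and terms bounded by $\nu^{-3/4}$. By (F2), it is $O(\sqrt\nu\,\ell^{-3/4})$ except with probability $e^{-3\nu}$. Apply this to a $\frac12$-net of at most $5^s$ unit vectors on each support of size at most $s$ in each ball. In total these are $2^\nu e^{O(s\ell)}=2^\nu e^{o(\nu)}$ vectors.

With high probability, any $s$ or fewer entries of $e_3$ in a ball therefore have squares summing to $O(\nu\ell^{-3/2})$. This is $o(s)$, so fewer than $s$ entries in the ball reach $\varepsilon/3$ in absolute value, and (5) follows. □

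**Claim 5.1.3.** *With high probability, every ball $\mathcal B$ satisfies $\sum_{S\in\mathcal B}|z_2(S)|=O(\sqrt\nu/\ell)$.*

*Proof.* Let $Y=\{S\in\mathcal B:|(H_1z_1)(S)|>\varepsilon\}$ and $M=\sum_{S\in Y}|(H_1z_1)(S)|$. Then $M\ge\varepsilon|Y|$, and $M$ bounds the sum in the claim. Let $j_T$ be the number of neighbors of $T$ in $Y$. We have $j_T\le1+\sqrt{j_T(j_T-1)}$, and $\sum_Tj_T(j_T-1)\le2|Y|^2$ by (F5). The Cauchy–Schwarz inequality and Claim 5.1.2, for the ball enlarged by one, give
$$M\le\mu\sum_Tj_T|z_1(T)|\le O(\mu\nu\ell^{-3/2})+O(\mu\sqrt\nu\,\ell^{-3/4})\,|Y|=O(\sqrt\nu/\ell)+O(\ell^{-1/4})\,|Y|.$$
For large $\nu$, the last term is at most $M/2$. □

**Claim 5.1.4.** *For every fixed $C$, $\|\mathbb Ez\|_\infty=O(\nu^{-C})$. With high probability, $\|H_{>50}(z-\mathbb Ez)\|_\infty\le\nu^{-1/2}$.*

*Proof.* Call a quantity *negligible* if it is $O(\nu^{-C})$ for every $C$. By (4), $h(S)$ has variance $O(\ell^{-3/2})$, and its terms are $O(\mu)$. By (F2), there is a constant $c_1>0$ with
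$$P(|h(S)|\ge u)\le2\exp(-c_1u\ell^{3/2})\qquad\text{for all }u\ge\varepsilon/4.$$
By (F1), $P(\deg(S)\ge\nu^{0.9}-2)$ is negligible. Since $|z_0|\le\nu$, both $\mathbb E|z_0(S)|$ and $\mathbb E|\psi(h(S))|$ are negligible. The first assertion now follows from the coordinatewise bounds
$$|z_1|\le|\psi(h)|+O(|z_0|+|H_1z_0|),\qquad |z_2|\le|H_1z_1|.$$

For the second assertion, fix a row $w$ of $H_{>50}$ and put $F=\langle w,z\rangle$. We have $\|w\|^2\le\nu$ and $\|w\|_\infty\le\nu^{-11}$. Define
$$g(T)=\sum_{S\in\mathcal B(T,2)}\Bigl[\bigl(\deg(S)-\nu^{0.9}+2\bigr)_++\bigl(4|h(S)|/\varepsilon-1\bigr)_+\Bigr],\qquad \Theta=\Bigl(\sum_Tw(T)^2g(T)^2\Bigr)^{1/2}.$$
By the tail bounds above, $\mathbb Eg(T)^2$ is negligible, and hence so is $\mathbb E\Theta$.

Both $\deg$ and $h$ are affine, $O(\nu)$-Lipschitz functions of $\chi$, regarded as a real vector. Thus each $g(T)$ is non-negative and convex, and the map $\chi\mapsto g$ is $O(\nu^3)$-Lipschitz. It follows that $\Theta$ is convex and $O(\nu^{-8})$-Lipschitz. By (F3),
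$$\|\Theta\|_{L^\nu}=O(\nu^{-15/2}).\tag{7}$$

Now flip the bit at $P\in\Omega$, and denote the resulting correction by $z^P$. With $H'=H-H_0$, the flip changes $h$ by $\pm H'(\cdot,P)$, where the sign is determined by $\chi(P)$. If $g(T)<1$, then both before and after the flip the ball $\mathcal B(T,2)$ contains no heavy vertex and satisfies $|h|<\varepsilon$. In this case $z(T)=z^P(T)=0$.

In general, $z(T)=\Phi_T\bigl(h|_{\mathcal B(T,1)}\bigr)$, where the function $\Phi_T$ is determined by $z_0$ on $\mathcal B(T,2)$, and hence by $\chi$ on $\mathcal B(T,3)$. All first and second partial derivatives of $\Phi_T$ are $O(1)$. Since $|z_0|\le\nu$ and $\psi$ is Lipschitz, a flip in $\mathcal B(T,3)$ changes $\Phi_T$ by $O(\nu^3)$ uniformly. Taylor's theorem gives
$$z^P(T)-z(T)=\pm\!\!\sum_{S\in\mathcal B(T,1)}\!\!\partial_S\Phi_T\,H'(S,P)+O\Bigl(\nu\!\!\sum_{S\in\mathcal B(T,1)}\!\!H(S,P)^2\Bigr)+O(\nu^3)\,[\![d(T,P)\le3]\!].$$
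The derivatives are evaluated before the flip, so they do not depend on $P$.

Multiply by $w(T)$ and sum over all $T$ with $g(T)\ge1$. Put
$$u(S)=\sum_{T\in\mathcal B(S,3)}|w(T)|\,[\![g(T)\ge1]\!],$$
so that $\|u\|=O(\nu^3)\,\Theta$. Writing $H\circ H$ for the entrywise square of $H$, we obtain
$$|F(\chi^P)-F(\chi)|\le|(H'u')(P)|+O(\nu)\,\bigl((H\circ H)u\bigr)(P)+O(\nu^3)\,u(P),$$
where $u'$ does not depend on $P$ and $|u'|=O(u)$ coordinatewise.

By (4), the symmetric matrix $H\circ H$ has row sums at most $\|H\|\le\nu$, so its norm is at most $\nu$. The quantity $V$ in (F4) therefore satisfies $\sqrt V=O(\nu^6)\,\Theta$. With $q=\nu$, (F4) and (7) yield $\|F-\mathbb EF\|_{L^\nu}=O(1/\nu)$. By Markov's inequality,
$$P\bigl(|F-\mathbb EF|>\nu^{-1/2}\bigr)\le\bigl(O(\nu^{-1/2})\bigr)^\nu .$$
A union bound over the $2^\nu$ rows proves the claim. □

To conclude, expand the definitions:
$$Hy-\chi=(\tilde h+z_1)+(H_1z_1+z_2)+H_1z_2+\sum_{j=2}^{50}H_jz+H_{>50}(z-\mathbb Ez)-H_{\le50}\mathbb Ez-\mathbb E\chi .$$
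We bound each term coordinatewise.

- The first two terms are at most $2\varepsilon$ each, because $|t-\psi(t)|\le2\varepsilon$.
- The third is $O(\mu\sqrt\nu/\ell)=O(\ell^{-1/2})$ by Claim 5.1.3.
- For the fourth, Claim 5.1.1 shows that $|z_0|$ sums to $O(\mu\nu/\ell)$ on every ball. With Claims 5.1.2 and 5.1.3, $|z|$ sums to $O(\nu\ell^{-3/2})$ on every ball. The entries of $H_j$ are $O(\ell/\nu)$, so this term is $O(\ell^{-1/2})$.
- The last three terms are $o(1)$ by Claim 5.1.4 and $\mathbb E\chi\le3/\nu$.

Altogether, $\|Hy-\chi\|_\infty\le\frac15+o(1)\le\frac14$. ∎

## 6 Realization Using Harmonic Polynomials

We now construct admissible matrices whose ranges can be realized by sub-utility functions. Throughout this section, $n$ is large and
$$K=\lfloor\kappa_n+\sigma_n\ln\ln n\rfloor,\qquad\nu=n-1,\qquad\Delta=\lceil\sigma_n\rceil,\qquad N=\nu+\Delta .$$
Note that $N-2K=(1+o(1))\sqrt{n\ln n}$. The subsets of $[\nu]$ of size at least $K$ are partitioned into the blocks
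$$\Omega_K=\{S\subseteq[\nu]:K\le|S|\le N-K\},\qquad \Omega_k=\{S\subseteq[\nu]:|S|=N-k\}\quad(\Delta\le k<K).$$

Let $\mathcal H_k$ be the space of multilinear polynomials $f$ in $N$ variables that are homogeneous of degree $k$ and *harmonic*, meaning that $\sum_i\partial_if=0$. We evaluate them at indicator vectors of sets, so that
$$f(S)=\sum_{B\subseteq S,\ |B|=k}f(B).\tag{8}$$
The $\Delta$ additional variables may be viewed as objects that are never offered. They serve two purposes: they reduce the operator norm, and they prevent a context from being close to the complement of another one.

### 6.1 Admissible Matrices

**Proposition 6.1.** *There is an absolute constant $\Lambda$ such that the following holds for $\Delta\le k\le K$. Every $f\in\mathcal H_k$ vanishes on sets of size greater than $N-k$. Moreover, there are numbers $v_m>0$, $k\le m\le N-k$, and a $\Lambda$-admissible matrix $H$ on $\Omega_k$ such that each vector $Hy$ has the form*
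$$(Hy)(S)=f(S)/\sqrt{v_{|S|}}\qquad(S\in\Omega_k)$$
*for some $f\in\mathcal H_k$.*

**Proof.** The space $\mathcal H_k$ is the kernel of a linear map, so its dimension $D_k$ satisfies
$$D_k\ge\binom Nk-\binom N{k-1}=\binom Nk\frac{N-2k+1}{N-k+1}.\tag{9}$$
For $f\in\mathcal H_k$ and $T\subseteq[N]$ we have
$$\sum_{i\in T}f(T\setminus\{i\})=(|T|-k)f(T),\qquad\sum_{i\notin T}f(T\cup\{i\})=(N-|T|-k)f(T).\tag{10}$$
The first identity follows from (8). The second follows from the first and harmonicity, since $\partial_if(T)=f(T\cup\{i\})-f(T\setminus\{i\})$.

Let $f_m$ be the restriction of $f$ to sets of size $m$, extended by zero. Let $R$ be the raising operator, $(Rg)(T)=\sum_{i\in T}g(T\setminus\{i\})$. Then (10) reads
$$Rf_m=(m+1-k)f_{m+1},\qquad R^\top f_{m+1}=(N-m-k)f_m.$$
Hence $(m+1-k)\|f_{m+1}\|^2=(N-m-k)\|f_m\|^2$. It follows that $\|f_m\|^2=r_m\|f_k\|^2$, where $r_m$ does not depend on $f$, is positive for $k\le m\le N-k$, and is zero otherwise. This proves the first assertion.

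Equip $\mathcal H_k$ with the norm $\|f_k\|$, and consider the vector of values at $T$ of an orthonormal basis. Permutations of $[N]$ act orthogonally on $\mathcal H_k$. For $|T|=m$, this vector therefore has squared length
$$v_m=r_mD_k\Big/\binom Nm .$$
Let $\phi(T)$ be this vector scaled to unit length, or zero if $v_m=0$. Put $G(S,T)=\langle\phi(S),\phi(T)\rangle$ for $S,T\subseteq[N]$. This matrix is invariant under permutations of $[N]$.

For $S,T\subseteq[\nu]$, define
$$H(S,T)=G(S,T)\,[\![S,T\in\Omega_k]\!].$$
Then $H$ is positive semidefinite with the required diagonal, and its range has the stated form. It remains to verify (H1)–(H4).

**Claim 6.1.1.** *The matrix $H$ satisfies (H1). For $k=K$, also $\|G\|\le N^2$.*

*Proof.* Let $\Omega$ be any family of subsets of $[N]$. The principal submatrix of the Gram matrix $G$ on $\Omega$ has the same norm as $\sum_{T\in\Omega}\phi(T)\phi(T)^\top$. This norm equals
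$$\max_{f\in\mathcal H_k,\ \|f_k\|=1}\ \sum_{m=k}^{N-k}\frac{\binom Nm}{D_k}\sum_{T\in\Omega}\hat f_m(T)^2,\qquad\text{where }\hat f_m=f_m/\|f_m\|.\tag{11}$$
For $k<K$, only $m=N-k$ occurs in $\Omega_k$. So (9) gives $\|H\|\le\binom Nk/D_k=O(\sqrt n)$.

Let $k=K$. We have $N/2-K=\frac12\sqrt{n\ln n}-\sigma_n(\ln\ln n+O(1))$, and hence
$$\frac{2(N/2-K)^2}N=\tfrac12\ln n-2\ln\ln n+O(1).$$
By (3) and (9),
$$(N-2K+1)\max_m\frac{\binom Nm}{D_K}=O\!\left(\frac{n^{3/2}}{\ln^2n}\right).\tag{12}$$
Together with (11), this shows $\|G\|\le N^2$. To bound $H$, we prove that
$$\lambda:=\sum_{m=K}^{N-K}\ \sum_{S\subseteq[\nu]}\hat f_m(S)^2\le\frac{N-2K+1}{\Delta+1}.\tag{13}$$

Let $\Pi=\sum_m\hat f_m\hat f_m^\top$. This is the orthogonal projection onto a space of dimension $N-2K+1$ that is invariant under $R$ and $R^\top$. So $\Pi$ commutes with $R$.

Separate the first $\nu$ coordinates from the last $\Delta$. Then $R=R_1\otimes I+I\otimes R_2$, where $R_1$ and $R_2$ are the raising operators of the two parts. For $J,J'\subseteq[N]\setminus[\nu]$, define the partial trace
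$$\Pi'(J,J')=\sum_{S\subseteq[\nu]}\Pi(S\cup J,S\cup J').$$
The commutator of $\Pi$ with $R_1\otimes I$ has partial trace zero. Hence $\Pi'$ commutes with $R_2$.

Since $\Pi'(J,J')=0$ for $|J|\ne|J'|$, the indicator $\delta$ of the empty set is an eigenvector of $\Pi'$ with eigenvalue $\lambda$. So are the $\Delta+1$ linearly independent vectors $\delta,R_2\delta,\dots,R_2^\Delta\delta$. As $\Pi'$ is positive semidefinite with trace $N-2K+1$, we obtain (13).

Combining (11)–(13) gives
$$\|H\|=O\!\left(\frac{n^{3/2}}{\Delta\ln^2n}\right)=O\!\left(\frac n{(\ln n)^{3/2}}\right).\qquad□$$

**Claim 6.1.2.** *The matrix $H$ satisfies (H2)–(H4).*

*Proof.* The conditions are trivial unless $S,T\in\Omega_k$. Put
$$\beta_j=\sqrt{\frac{(j+1-k)(N-j-k)}{(j+1)(N-j)}}\quad\text{for }k\le j<N-k,$$
and $\beta_j=0$ otherwise. For $k\le j<N-k$ we have
$$\frac{v_{j+1}}{v_j}=\frac{(N-j-k)(j+1)}{(j+1-k)(N-j)}.$$
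After normalization, (10) thus says the following for $|T|=j$. The average of $\phi$ over the lower neighbors of $T$ is $\beta_{j-1}\phi(T)$, and the average over its upper neighbors is $\beta_j\phi(T)$.

Fix $S\in\Omega_k$ with $|S|=m$. By symmetry, $G(S,T)=\eta(a,b)$ depends only on $a=|S\setminus T|$ and $b=|T\setminus S|$. We have $\eta(0,0)=1$. With $j=m-a+b$, the two averaging identities become
$$(m-a)\,\eta(a+1,b)+b\,\eta(a,b-1)=j\,\beta_{j-1}\,\eta(a,b),\tag{14}$$
$$(N-m-b)\,\eta(a,b+1)+a\,\eta(a-1,b)=(N-j)\,\beta_j\,\eta(a,b).\tag{15}$$

*The case $k<K$.* Here $m=N-k>N/2$ and $\beta_m=0$. Equation (14) with $b=a+1$ yields
$$\eta(a,a)=(-1)^a\Big/\binom ma .$$
For $T\in\Omega_k$ we have $a=b\le\nu-m\le m-\Delta$. The entries of $H$ are therefore zero at odd distances and $O(1/\nu)$ at distance two. They are $O(\nu^{-2})$ at larger distances and $O(\nu^{-25})$ beyond distance $50$. This gives (H2)–(H4).

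*The case $k=K$.* Here $H$ agrees with $G$ on all subsets of $[\nu]$. Moreover, $m=(\frac12+o(1))N$, and every $\beta_j$ is $O(\sqrt{\ell/\nu})$. Induction on $a+b$ in (14) and (15) gives
$$\eta(a,b)=O\bigl((\ell/\nu)^{(a+b)/2}\bigr)\qquad\text{for }a+b\le50 .$$
This proves (H2), and it proves (H4) up to distance $50$.

For (H3), equation (15) shows that the entry of $G$ between neighbors of sizes $j$ and $j+1$ is $\beta_j$, and that $\eta(0,2)=\beta_m\beta_{m+1}$. By symmetry in $S$ and $T$, this settles pairs of different sizes. For pairs of equal size, (14) at $(0,1)$ and (15) at $(1,0)$ give
$$m\,\eta(1,1)+1=(m+1)\beta_m^2,\qquad (N-m)\,\eta(1,1)+1=(N-m+1)\beta_{m-1}^2 .$$
So $\eta(1,1)$ is within $O(1/\nu)$ of both $\beta_m^2$ and $\beta_{m-1}^2$. These are the products in (H3) for the midpoints $S\cup T$ and $S\cap T$.

Finally, let $T\in\Omega_K$ with $a+b>50$. The value $\eta(a,b)$ occurs at least $\binom ma\binom{N-m}b$ times in row $S$ of $G$. As in (4), the squares in this row sum to at most $\|G\|\le N^2$.

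Since $S,T\subseteq[\nu]$, we have $b\le N-m-\Delta$. If $b\ge25$, it follows that $\binom{N-m}b\ge\binom{N-m}{25}$. If $b<25$, then $25<a\le b+N-2K=o(N)$, so $\binom ma\ge\binom m{25}$. In both cases $\eta(a,b)^2=O(N^{-23})$, which completes (H4). □

The two claims prove the proposition. ∎

### 6.2 Construction of the Sub-Utility Functions

**Proof of Theorem 4.4, part 2.** For each object $x$, identify $\mathcal X\setminus\{x\}$ with $[\nu]$. For $\Delta\le k\le K$ put
$$A_{x,k}=\{S\in\Omega_k:c(S\cup\{x\})=x\}.$$
This set contains each $S\in\Omega_k$ independently with probability $1/(|S|+1)\le3/\nu$. Apply Propositions 5.1 and 6.1 to every pair $(x,k)$. With probability $1-O(n^2e^{-n})\ge1-2^{-n}$, there are polynomials $f_{x,k}\in\mathcal H_k$ such that
$$\left|\frac{f_{x,k}(S)}{\sqrt{v_{|S|}}}-[\![c(S\cup\{x\})=x]\!]\right|\le\frac14\qquad\text{for all }x,\ k\text{ and }S\in\Omega_k.\tag{16}$$
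The numbers $v_m$ depend on $k$, but not on $x$.

Let $U_k=0$ for $k<\Delta$. For $\Delta\le k\le K$ let $U_k(x,B)=M_kf_{x,k}(B)$, with constants $M_k>0$ to be chosen. By (8), every task with $|Q|>K$ satisfies
$$\overline U_k(x,Q)=M_k\binom{|Q|-1}k^{-1}f_{x,k}(Q\setminus\{x\}).$$

For such a task, all contexts $Q\setminus\{x\}$ have the same size and hence belong to the same block $\Omega_k$. By (16), $c(Q)$ is the unique maximizer of $\overline U_k(\cdot,Q)$, with a margin proportional to $M_k$. If $k<j\le K$, then $|Q|-1=N-k>N-j$, so $\overline U_j(\cdot,Q)=0$ by Proposition 6.1.

There are finitely many tasks. We can therefore choose $M_\Delta,M_{\Delta+1},\dots,M_K$ in turn, each so large that the margin of $\overline U_k$ outweighs all terms of smaller index on the tasks of block $k$. The resulting utility function is correct on every task of size greater than $K$. By Lemma 4.1, we may then reset $U(x,Q)=[\![x=c(Q)]\!]$ on all tasks of size at most $K$ without affecting the others. This yields a FETA utility function of order $K+1$ that expresses $c$. ∎

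## 7 Conclusion and Future Work

We have replaced the seven-object obstruction for the second order model by exact criteria for all orders, and we have determined the order of a typical singleton choice function up to $o(\sqrt n)$. A typical function needs about half the worst-case order. At that order, the number of parameters governing the large tasks exceeds the number of tasks by at most a polylogarithmic factor in $n$.

The two bounds in Theorem 4.4 differ by $O(\sigma_n\ln\ln n)$, and we do not determine where the transition lies within this window. It would also be interesting to find the typical order for subset choice functions under the threshold rule, and for the summed models of [2–4], to which the normal form (2) does not apply.
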